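# Partitioning point clouds into spherical clusters: a square root law for approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical cluster (SC) model summarizes a set of points by a ball whose squared radius is a fraction $\eta\in(0,1)$ of their mean squared distance to the center. Each point outside the ball pays its power distance. Cazals, Commaret and Goldenberg recently showed that fitting one such cluster is a strongly convex problem. We ask how well a point cloud can be *partitioned* into $k$ such clusters in polynomial time, when $k$ and the dimension are part of the input. The case $\eta=0$ is $k$-means, and $k$-means algorithms give the ratio $\Theta(1/(1-\eta))$. We make three contributions.

First, we show that, up to constant factors, the model groups points around spherical shells rather than inside balls. Second, we give an algorithm, polynomial for each fixed $\eta$, with ratio $O\big(\sqrt{\log(2/(1-\eta))/(1-\eta)}\big)$. Finally, we prove that a ratio $c/\sqrt{1-\eta}$ is NP-hard to achieve, for an absolute constant $c>0$ and each fixed $\eta$ close to one.

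Unless P = NP, the best polynomial time ratio is therefore $(1-\eta)^{-1/2+o(1)}$.

## 1 Introduction

**Spherical clusters.** Wang, Ding and Li [2] extended $k$-means to clusters of several shapes, one of which is a ball whose radius is tied to the variance of the cluster. Cazals, Commaret and Goldenberg [1] studied the fit of a single such cluster to a given set of points. They proved that the center is unique, designed an exact solver, and announced mixtures as an application. Neither work gives an approximation guarantee for the choice of the partition, and we know of none elsewhere.

**Approximation algorithms for clustering.** Euclidean $k$-means is APX-hard [6] and has constant factor approximations [3, 4, 5]. Whatever their constant, these algorithms lose a factor $\Theta(1/(1-\eta))$ on the SC cost (Section 2.2).

Hybrid clustering also charges the points lying outside $k$ balls. There the radius is given, and the approximation schemes of [7, 8] are exponential in $k$. Cluster-aware objectives [9] apply a monotone norm to the distances within each cluster. The SC cost is not monotone in these distances, since moving an inlier outwards enlarges the ball. It turns out to be closer to the $L_1$ fitting of spheres, studied for one sphere in fixed dimension in [10].

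**Contributions.** Put $\delta=1-\eta$. Unless P = NP, we show that for small $\delta$ the best polynomial time ratio lies between

$$\frac{c}{\sqrt\delta}\qquad\text{and}\qquad C\sqrt{\frac{\log(2/\delta)}{\delta}},$$

for absolute constants $c,C>0$ (Theorems 1 and 2). So the $k$-means guarantee can be improved almost quadratically, and no constant ratio holds for all $\eta$. The two bounds differ by a factor of order $\sqrt{\log(1/\delta)}$, which we do not close.

Several tools are borrowed. Analyzing local search by pairing, randomly partitioning and balancing two solutions is due to Friggstad, Rezapour and Salavatipour [11]; see also Cohen-Addad, Klein and Mathieu [12]. These analyses need bounded dimension or an excluded minor, and a cost which is a power of a metric. We have neither. Our random partition combines that of Charikar et al. [13] with a random projection and with a variable scale, in the spirit of Lee and Naor [14]. Encoding vertex cover by wires goes back to Feder and Greene [15].

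The proofs are gathered in the Supporting Information.

## 2 Spherical clusters and spherical shells

### 2.1 Notations

The data form a multiset $P$ of $n$ points of $\mathbb Q^d$, not all equal. The parameter $\eta$ is a fixed rational, and $\delta=1-\eta$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We identify the sphere of center $c$ and radius $s\ge0$ with the point $f=(c,s)$ of $\mathbb R^{d+1}$, and a data point $x$ with $(x,0)$. Thus $\|x-f\|^2=\|x-c\|^2+s^2$, while the power of $x$ with respect to $f$ is $\pi(x,f)=\|x-c\|^2-s^2$.

### 2.2 The partition problem

The SC cost of a cluster $C$ with center $c$ is

$$F_\eta(C,c)=\sum_{x\in C}\max\Big(0,\ \|x-c\|^2-\frac{\eta}{|C|}\sum_{y\in C}\|y-c\|^2\Big).\tag{1}$$

**Problem 1 (Spherical $k$-clustering).** Given $P$ and $k\le n$, find a partition of $P$ into at most $k$ clusters $C_j$, and centers $c_j$, minimizing $\sum_jF_\eta(C_j,c_j)$. The minimum is denoted $\mathrm{OPT}$.

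**The $k$-means baseline.** Dropping either the maximum or the radius in (1) gives

$$\delta\sum_{x\in C}\|x-c\|^2\le F_\eta(C,c)\le\sum_{x\in C}\|x-c\|^2 .$$

A constant factor $k$-means algorithm therefore has ratio $O(1/\delta)$.

This is tight, even for exact $k$-means followed by an exact refit of the centers. For $P=\{0,1,2,5\}$ and $k=2$, the partition $\{0,1\},\{2,5\}$ costs $5\delta$, but 2-means forms the cluster $\{0,1,2\}$. The powers of these three points with respect to any sphere satisfy $\pi_0-2\pi_1+\pi_2=2$, so $\sum|\pi_j|\ge1$. For the sphere in (1) we also have $\sum\pi_j\ge0$, so this cluster costs at least $1/2$.

### 2.3 The shell cost

In (1), the cost of a point depends on its whole cluster. This coupling can be removed at the price of a constant factor.

**Definition 1 (Shell cost).** For $0<\alpha\le1$ and a set $S$ of spheres, let

$$g_\alpha(x,f)=\max\big(|\pi(x,f)|,\ \alpha\|x-f\|^2\big),\qquad G_\alpha(S)=\sum_{x\in P}\min_{f\in S}g_\alpha(x,f).$$

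For a sphere $f$ of radius $s$, the definition gives

$$\alpha\|x-f\|^2\le g_\alpha(x,f)\le\|x-f\|^2\le g_\alpha(x,f)+2s^2.\tag{2}$$

**Lemma 1 (Clusters are shells).** Every sphere $f$ centered at $c$ satisfies $F_\eta(C,c)\le2\sum_{x\in C}g_\delta(x,f)$. One of them satisfies $\sum_{x\in C}g_\delta(x,f)\le3F_\eta(C,c)$.

Hence any set $S$ of at most $k$ spheres yields a solution of cost at most $2G_\delta(S)$, and some such set has $G_\delta(S)\le3\,\mathrm{OPT}$. Note the absolute value in Definition 1. A point deep inside the ball is not free, because it shrinks the ball for the other points.

**Remark (Normalization).** In [1], the inner sum of (1) is divided by $|C|-1$. For one cluster, this merely replaces $\delta$ by $\delta'=(|C|\delta-1)/(|C|-1)$. In a partition, it would make every cluster of fewer than $1/\delta$ points free, by sending its center far away. This is why we divide by $|C|$.

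If $|C|\ge2/\delta$, then $\delta/2\le\delta'\le\delta$, and by Lemma 1 the two costs are within a factor 12. With the normalization of [1], Theorem 1 therefore holds against all partitions into clusters of at least this size. Theorem 2 holds too: repeat each point $\lceil4k/\delta\rceil$ times, so that in any partition at least half of its copies lie in such clusters.

## 3 Optimization: local search with concentric spheres

### 3.1 Candidate spheres and nests

**Lemma 2 (Candidates).** For fixed $\delta$, one can compute in polynomial time a set $\mathcal F$ of spheres, with rational centers and squared radii, which contains the data points as spheres of radius zero and has the following property. For every sphere $f$, some $f'\in\mathcal F$ satisfies $g_\delta(x,f')\le21\,g_\delta(x,f)$ for all $x\in P$.

The next object has no counterpart in $k$-means. Let $m=\lceil1/\delta\rceil$.

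**Definition 2 (Nest).** Let $p,y\in P$ and $\rho=\|y-p\|$. The *nest* of center $p$ and radius $\rho$ consists of the $m$ spheres centered at $p$ with squared radii $j\rho^2/m$, $1\le j\le m$. It *offers the price* $2\delta\rho^2$ to every data point within distance $\rho$ of $p$.

For such a point $x$, one sphere $f$ of the nest has $|\pi(x,f)|\le\delta\rho^2$ and $\|x-f\|^2\le2\rho^2$. So $g_\delta(x,f)$ is at most the price. There are at most $n^2$ nests. Taking any data point of a ball as $p$, and the farthest one in that ball as $y$, gives:

> **(N)** For every ball of radius $r$ in $\mathbb R^{d+1}$, some nest offers a price at most $8\delta r^2$ to all data points in the ball.

### 3.2 The algorithm

We may assume that $\delta$ is below a small absolute constant, since otherwise the baseline suffices. Put

$$K=\lceil\delta^{-10}\rceil,\qquad\varepsilon=\sqrt{\delta\log(1/\delta)}.$$

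Fix a rational $\alpha\in[C_0\varepsilon,2C_0\varepsilon]$, where the absolute constant $C_0$ is chosen in Section A.2. For small $\delta$ we have $\delta\le\alpha\le1$.

A *state* consists of a multiset $L$ of spheres of $\mathcal F$ and a set $\mathcal N$ of nests. In a state, $\mathrm{cost}(x)$ is the minimum of the values $g_\alpha(x,l)$, $l\in L$, and of the prices offered to $x$ by $\mathcal N$. We write $A=\sum_x\mathrm{cost}(x)$. A *move* replaces at most $36K^2$ spheres of $L$ by as many spheres of $\mathcal F$, and adds at most $36K^2$ nests. Nests are never removed.

**Algorithm 1.** For each $q=0,\dots,k-1$, reserve $q$ spheres for nests and proceed as follows.

1. Let $\mathcal N=\emptyset$, and let $L$ be a constant factor solution of $(k-q)$-means with centers in $P$ [3, 4]. Let $A_0$ be its cost.
2. If $q\ge1$, let $\theta=mA_0/q$. If $q=0$, let $\theta=0$ and forbid nests.
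3. While $A>0$ and some move lowers $A+\theta|\mathcal N|$ by at least $A/(8k)$, perform it.

Return the spheres of the final state with the least $A$, and assign each point to its cheapest sphere for $g_\delta$.

**Theorem 1 (Approximation).** For every fixed rational $\eta\in(0,1)$, spherical $k$-clustering has a deterministic polynomial time algorithm with ratio $O\big(\sqrt{\log(2/\delta)/\delta}\big)$. The exponent of the running time is polynomial in $1/\delta$, and does not depend on $k$ or $d$.

### 3.3 Origin of the square root

Here is an informal account of the analysis. We cut the current and the optimal spheres into blocks of about $K$ spheres, which serve as test moves. Consider a point at distance $r$ from its two spheres, in a region where $K$ spheres fill a ball of radius $\rho$. A random cut separates its two spheres with probability about $\sqrt{\log K}\,r/\rho$.

In that event, the point either pays $r^2$ to a nearby sphere, or pays $\delta\rho^2$ to a nest. The nest is affordable because $m\ll K$. Since $\min(r^2,\delta\rho^2)\le\sqrt\delta\,r\rho$, the expected loss is $O(\varepsilon r^2)$ for every $\rho$. This is to be compared with the cost $\delta r^2$ which the point pays anyway.

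## 4 Hardness: wires of rings

### 4.1 Construction

Write $\mathrm{vc}(H)$ for the vertex cover number of a graph $H=(V,E)$. There is a constant $\gamma>0$ such that, given $H$ of maximum degree three and an integer $z$, it is NP-hard to distinguish $\mathrm{vc}(H)\le z$ from $\mathrm{vc}(H)\ge z+\gamma|E|$ [16].

We may assume that $H$ comes with a proper edge coloring by $\{1,2,3\}$. Indeed, subdividing every edge twice adds exactly $|E|$ to $\mathrm{vc}(H)$ and divides $\gamma$ by three. The edges at each original vertex can then be colored first, and the middle edges last.

Let $R=\lceil\delta^{-1/2}\rceil$. We work in $\mathbb R^3\times\mathbb R^V$, with standard basis $b_1,b_2,b_3,(\mathbf 1_v)_{v\in V}$. Let $\Pi_i$ be the plane of $\mathbb R^3$ orthogonal to $b_i$. Vertex $v$ is placed at $a_v=\sqrt2R\,\mathbf 1_v$, so that any two vertices are at distance $2R$.

**Wires.** The *wire* of an edge $e=uv$ of color $i$ is a U-shaped $C^1$ curve. It consists of the segments $[a_u,a_u+Rb_i]$ and $[a_v,a_v+Rb_i]$, and of the half circle of radius $R$ joining their tips.

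**Sites.** On each of the two segments, place *sites* at the distances $4$ and $4j+i\le R$, $j\ge1$, from the vertex. Fill the remaining arc with an odd number of equally spaced sites, so that all gaps along the wire lie in $[1,4]$. The wire then carries an odd number $2j_e+1\le6R$ of sites.

**Rings.** The *ring* of a site consists of the vertices of a regular $R$-gon of circumradius one, centered at the site and parallel to $\Pi_i$. The rings of the sites at distance 4 from $a_v$ are the *first rings* at $v$.

The data set is the union of all rings, so $n\le6R^2|E|$. We set $k=z+\sum_ej_e$.

### 4.2 The gap

Fix a small absolute constant $\zeta>0$. A sphere $f$ *covers* $x$ if $g_\delta(x,f)\le\zeta$. Each point has *mass* $1/R$, so that a ring has mass one. The rings prevent a large sphere from doing the work of several small ones.

**Lemma 3 (What one sphere covers).** If $\zeta$ and $\delta$ are small enough, every sphere is of one of the following types.

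- (a) It covers points of at most one wire, of total mass at most 2.
- (b) It only covers points of the first rings at one vertex.
- (c) It only covers points of the wires at one vertex, with mass at most 1 on one of them (its *main* wire) and at most $1/28$ on each of the others.

**Proposition 1 (Gap).** If $\mathrm{vc}(H)\le z$, some set $S$ of at most $k$ spheres has $G_\delta(S)\le34\,\delta n$. If $\mathrm{vc}(H)\ge z+\gamma|E|$, every such set has $G_\delta(S)\ge\zeta\gamma n/(12R)$.

**Theorem 2 (Hardness).** There are absolute constants $c>0$ and $\eta_0<1$ such that, for every fixed rational $\eta\in[\eta_0,1)$, it is NP-hard to approximate spherical $k$-clustering within $c/\sqrt{1-\eta}$.

## 5 Outlook

Fitting one spherical cluster is a convex problem for every $\eta$. For partitions, $\eta$ governs the difficulty, and the approximation exponent is exactly $1/2$. Lemma 1 also has a bearing on the design of mixtures: for $\eta$ close to one, the cost rewards slicing a compact group of points into concentric layers.

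Two questions remain. The first is whether the factor $\sqrt{\log(1/\delta)}$ is necessary. It enters only through Lemma 4. The second concerns the running time. Algorithm 1 establishes the threshold but is not practical, and it would be useful to reach the same ratio with an exponent independent of $\eta$.

# Supporting Information

## A Algorithms and proofs

Section A.1 proves the general lemmas, Section A.2 proves Theorem 1, and Section A.3 proves Theorem 2.

### A.1 Lemmas on spheres and partitions

**Proof of Lemma 1.** Write $d_x=\|x-c\|^2$, and let $\bar d$ be the mean of $d_x$ over $C$. For any $s$,

$$F_\eta(C,c)\le\sum\max(0,d_x-\bar d)+\delta\sum d_x=\tfrac12\sum|d_x-\bar d|+\delta\sum d_x\le\sum|d_x-s^2|+\delta\sum d_x .$$

This gives the first claim.

For $s^2=\eta\bar d$, we have $\sum|\pi(x,f)|=2F_\eta(C,c)-\delta\sum d_x$ and $\sum\|x-f\|^2\le2\sum d_x$. Hence $\sum g_\delta(x,f)\le2F_\eta(C,c)+\delta\sum d_x\le3F_\eta(C,c)$. ∎

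**Proof of Lemma 2.** Let $f=(c,s)$, let $p$ be a data point nearest to $f$, and let $r=\|p-f\|$. Every $x\in P$ satisfies $r\le\|x-f\|$ and $\|x-p\|\le2\|x-f\|$. Let $\lambda_-$ and $\lambda_+$ be the least and the largest nonzero distance in $P$.

If $r\le\lambda_-/4$, then $\pi(x,f)\ge(\|x-p\|-r)^2-r^2\ge\|x-p\|^2/2$ for $x\ne p$. If $r\ge\lambda_+/\delta$, then $g_\delta(x,f)\ge\lambda_+^2$. In both cases $f'=(p,0)$ works.

Otherwise, let $\tilde r\in[r,2r)$ be a power of two. For $x\neq p$, let $u_x$ be $x-p$ scaled by a power of two so that its norm lies in $(1/2,1]$. We approximate $v=c-p$ by the perceptron iteration. Start from $v'=0$. While some $x$ has $|\langle u_x,v-v'\rangle|>\delta\tilde r$, add $\pm\delta\tilde r u_x$ to $v'$, with the sign of this inner product.

Each step lowers $\|v-v'\|^2$ by at least $\delta^2\tilde r^2$, so there are at most $\delta^{-2}$ steps. At the end, $\|v-v'\|\le\|v\|\le r$, and all $x\in P$ satisfy

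$$|\langle x-p,v-v'\rangle|\le2\delta\tilde r\|x-p\|\le8\delta\|x-f\|^2 .$$

Put $c'=p+v'$ and $\sigma=s^2-\|v\|^2+\|v'\|^2\le3r^2$. Then

$$\|x-c'\|^2-\sigma=\pi(x,f)+2\langle x-p,v-v'\rangle .$$

Replacing $\sigma$ by $\max(\sigma,0)$ does not increase the absolute value of the left side. Let $s'^2$ be $\max(\sigma,0)$ rounded down to a multiple of $\delta\tilde r^2$, and let $f'=(c',s')$. We obtain

$$|\pi(x,f')|\le|\pi(x,f)|+20\delta\|x-f\|^2,\qquad\|x-f'\|^2\le(\|x-c\|+r)^2+3r^2\le7\|x-f\|^2 .$$

Thus $g_\delta(x,f')\le21g_\delta(x,f)$. The set $\mathcal F$ is obtained by enumerating $p$, $\tilde r$, the sequence of steps and $s'^2$. ∎

We next use the following result [13]. For a finite subset of Euclidean $\mathbb R^h$ and $\Delta>0$, there is a random partition into parts of diameter at most $\Delta$ which separates any $y,y'$ with probability $O(\sqrt h\,\|y-y'\|/\Delta)$.

**Lemma 4 (Random cells).** Let $Y$ be a finite multiset of at least $K$ points of a Euclidean space. For $u\in Y$, let $\rho(u)$ be the least radius of a closed ball centered at $u$ which contains at least $K$ points of $Y$. There is a random partition of $Y$ into *cells* of at most $K$ points such that:

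- (i) points $u,u'$ of one cell satisfy $\|u-u'\|\le\rho(u)/4$;
- (ii) if $\rho(u)>0$, then $u$ and any $u'$ are separated with probability at most $2/K+O(\sqrt{\log K})\,\|u-u'\|/\rho(u)$.

*Proof.* Points with $\rho=0$ form singletons. Sort the others into classes according to $\lfloor\log_2\rho(u)+\xi\rfloor$, with $\xi$ uniform in $[0,1)$. In (ii) we may assume $\|u-u'\|\le\rho(u)/2$. As $\rho$ is 1-Lipschitz, the classes of $u$ and $u'$ then differ with probability $O(\|u-u'\|/\rho(u))$.

Consider one class, on which $\rho\in[\bar\rho,2\bar\rho)$. Map it to $\mathbb R^h$, with $h=\lceil2\ln K\rceil$, by a matrix $M$ with independent $N(0,1/h)$ entries. Partition the image by the result above, with $\Delta=\bar\rho/40$. Two points *collide* if their images lie in the same part.

Since $\mathbb E\|Mw\|\le\|w\|$, the points $u,u'$ fail to collide with probability $O(\sqrt h\,\|u-u'\|/\bar\rho)$. Two points whose difference $w$ has norm at least $\bar\rho/4$ collide only if $\|Mw\|\le\|w\|/10$. By the Chernoff bound for the $\chi^2$ law, this has probability at most $(e/100)^{h/2}\le K^{-2}$.

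Call $u$ *bad* if it collides with a point at a distance in $[\bar\rho/4,\bar\rho)$. Fewer than $K$ points lie at such a distance, so $u$ is bad with probability at most $1/K$. Bad points form singletons.

On the other points, consider the relation "collide, and lie at distance less than $\bar\rho/4$". It is transitive: two steps lead to a colliding point at distance less than $\bar\rho/2$, hence less than $\bar\rho/4$. Its classes are the remaining cells. Each lies in the open ball of radius $\rho(u)$ around any of its members $u$, so it has fewer than $K$ points. Property (i) is clear, and (ii) follows by a union bound. ∎

Below, a *greedy selection* among closed balls scans them by nondecreasing radius, and keeps each ball disjoint from those already kept. Every ball then meets a kept ball of no larger radius.

### A.2 Local search: justification and approximation ratio

**Feasibility and running time.** The quantity $A+\theta|\mathcal N|$ never exceeds $A_0$. Hence $m|\mathcal N|\le q$, and every state has at most $k$ spheres. Each move multiplies $A$ by at most $1-1/(8k)$. All point costs are rationals of polynomial size, so the number of moves is polynomial. A move is found by exhaustive search.

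**Choice of the reserve.** Put $U=63\,\mathrm{OPT}/\delta$. By Lemmas 1 and 2, some multiset $S^*$ of $k$ spheres of $\mathcal F$ has $G_\delta(S^*)\le\delta U$. Consequently

$$G_\alpha(S^*)\le\alpha U,\qquad\sum_x\operatorname{dist}(x,S^*)^2\le U .$$

Let $\mu(j)$ be the optimal $j$-means cost of $P$, so that $\mu(k)\le U$. Let $Q$ be the largest integer below $k$ with $\mu(k-Q)\le\delta^{-6}U$. We analyze the run with $q=\lfloor\delta^7Q\rfloor$.

**Lemma 5 (Reference solution).** Some $L^*\subseteq S^*$ with $k-q$ spheres has $G_\alpha(L^*)\le11\alpha U$. Moreover, $A_0=O(U)$.

*Proof.* If $q=0$, take $L^*=S^*$. Otherwise, let $Z$ be an optimal set of $k-Q$ means, and mark a nearest sphere of $S^*$ for each of them. At least $Q$ spheres are unmarked. Each $x$ has a marked sphere within distance $2\operatorname{dist}(x,Z)+\operatorname{dist}(x,S^*)$. The squares of these distances sum to at most $10\delta^{-6}U$.

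Charge the square of each $x$ to its cheapest sphere in $S^*$ for $g_\alpha$, and delete the $q$ unmarked spheres of least charge. By (2), $G_\alpha$ grows by at most $(q/Q)\,10\delta^{-6}U\le10\alpha U$.

In both cases, (2) gives $\mu(k-q)\le G_\alpha(L^*)/\alpha\le11U$, whence $A_0=O(U)$. ∎

Let $(L,\mathcal N)$ be the final state of this run. We shall prove $A=O(\alpha U)$, and may assume $A>0$.

**Pairs and units.** The *nodes* are the elements of the disjoint union of $L$ and $L^*$. For a node $v$ of radius $s_v$, let $\Delta_v$ be its distance to the nearest node of the other solution. Its *scale* is $t_v=\max(s_v,\Delta_v)$.

Make a greedy selection among the balls $B(v,2\Delta_v)$. Pair each selected node with a nearest node of the other solution. The pairs are disjoint, since they lie in disjoint balls. A *unit* is a pair or an unpaired node. *Swapping* a family of units means removing its nodes of $L$ and inserting its nodes of $L^*$.

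**Lemma 6 (Pairs).**

- (i) Every node $v$ is within distance $5\Delta_v$ of both members of some pair.
- (ii) The members of a pair satisfy $\|v-v'\|\le4t_v$ and $t_{v'}\le5t_v$, in either order.
- (iii) After any swap, for every point $x$ and every node $v$, some sphere $f$ of the new solution has $g_\alpha(x,f)\le\frac32g_\alpha(x,v)+78t_v^2$.

*Proof.* Every node $v$ has a selected node $w$ with $\Delta_w\le\Delta_v$ and $\|v-w\|\le4\Delta_v$. This gives (i).

Let $v$ be selected, with partner $v'$, so that $\Delta_{v'}\le\Delta_v=\|v-v'\|$. If $\Delta_{v'}<\Delta_v/4$, the previous observation applied to $v'$ gives another selected node inside $B(v,2\Delta_v)$, which is impossible. So $\Delta_{v'}\ge\Delta_v/4$, and (ii) follows because $|s_v-s_{v'}|\le\|v-v'\|$.

After a swap, one member of every pair is present. By (i) and (2), one of them satisfies

$$g_\alpha(x,f)\le(\|x-v\|+5t_v)^2\le\tfrac32\|x-v\|^2+75t_v^2\le\tfrac32g_\alpha(x,v)+78t_v^2 .\qquad∎$$

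**Critical points.** Let $l^*_x$ be the cheapest sphere of $L^*$ for $x$, with respect to $g_\alpha$. Call $x$ *regular* if $\mathrm{cost}(x)=g_\alpha(x,l_x)$ for some $l_x\in L$. For a regular point, put

$$r_x=\|x-l_x\|+\|x-l_x^*\|,\qquad t_x=\min(t_{l_x},t_{l^*_x}).$$

The distance between $l_x$ and $l_x^*$ and both their scales are at most $r_x$. By (2),

$$W:=\sum_{x\text{ regular}}r_x^2\le\frac2\alpha\big(A+G_\alpha(L^*)\big).\tag{3}$$

A regular point is *critical* if $t_x>\delta r_x$ and $l_x,l_x^*$ lie in different units. These two units are then called *active*. The next lemma bounds their number by $Q$ rather than by $k$, which is what makes the reserve sufficient.

**Lemma 7 (Active units).** There are at most $9Q$ active units.

*Proof.* Consider the bipartite graph whose edges are the pairs and the sets $\{l_x,l_x^*\}$ with $x$ critical. Every edge $vv'$ satisfies $\|v-v'\|\le t_v/\delta$ and $t_{v'}\le t_v/\delta$.

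Call $l\in L$ *crowded* if another node of $L$ lies within distance $2t_l/\delta^2$, and let $\kappa$ be the number of crowded nodes. Two nodes of $L$ with a common neighbor are both crowded. Unpaired nodes of $L$ are crowded by Lemma 6(i). As $|L|=|L^*|$, at most $\kappa$ nodes of $L^*$ are unpaired.

Let $\{l,l^*\}$ be an active pair with $l$ not crowded. The only neighbor of $l^*$ is $l$, so $l$ has a second neighbor $w$. The only neighbor of $w$ is also $l$. Thus $w$ is unpaired and determines $l$, and there are at most $\kappa$ such pairs. Every other active unit contains a crowded node or is an unpaired node of $L^*$. The total is at most $3\kappa$.

It remains to prove $\kappa\le3Q$. Let each crowded node point to one node witnessing that it is crowded. A graph of outdegree at most one is 3-colorable. So we can delete $j\ge\kappa/3$ crowded nodes and keep all their witnesses.

Take as means the centers of the remaining spheres of $L$ and the centers of the nests. There are at most $k-j$ of them. A regular point lies within $3r_x/\delta^2$ of a mean. Any other point lies within $\sqrt{\mathrm{cost}(x)/\delta}$ of the center of a nest. By (3) and $A\le A_0=O(U)$,

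$$\mu(k-j)\le9\delta^{-4}W+A/\delta=O(\delta^{-5}U)\le\delta^{-6}U .$$

The maximality of $Q$ gives $j\le Q$. ∎

**Blocks.** We now partition the units into *blocks*, each equipped with some nests. The *excess* $e_x$ of a regular point is zero if $l_x$ and $l^*_x$ lie in the same block. Otherwise, it is the minimum of $78t_x^2$ and of the prices offered to $x$ by the nests of the block of $l_x$.

**Lemma 8 (Blocks).** There is a partition into blocks of at most $2K$ units and $2m$ nests each, such that $\sum_xe_x\le C_1\varepsilon W$, with $C_1$ absolute and independent of $C_0$. The total number $N$ of nests satisfies $\theta N=O(\delta U)$, and $N=0$ if $q=0$.

*Proof.* Each inactive unit is a block without nests. Identify each active unit $u$ with one of its nodes, whose scale $t_u$ is positive. If $x$ is critical, with $l_x$ in unit $u$ and $l^*_x$ in unit $u'$, Lemma 6(ii) gives

$$\|x-u\|\le5r_x,\qquad\|u-u'\|\le9r_x,\qquad t_u,t_{u'}\in[\delta r_x/5,\ 5r_x].\tag{4}$$

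*Construction.* Sort the active units into *bands* according to $\lfloor(\log_2t_u+\xi)/m\rfloor$, with $\xi$ uniform in $[0,m)$. A band with fewer than $K$ units is one block, without nests.

Let $Y$ be any other band and $\tau$ its least scale, so that all its scales lie in $[\tau,2^m\tau)$. Split $Y$ into cells by Lemma 4. Make a greedy selection among the balls $B(w,\rho(w))$, $w\in Y$. At most $|Y|/K$ balls are kept, and every unit $u_0$ is within $2\rho(u_0)$ of a kept center $w$.

Attach each cell to such a center $w$, for one of its units $u_0$. By Lemma 4(i), every unit $u$ of the cell has $\|u-w\|\le\rho(u)/4+2\cdot\frac54\rho(u)\le3\rho(u)$.

Pack the cells attached to $w$ into blocks of $K$ to $2K$ units, plus at most one smaller block. The band yields at most $2|Y|/K$ blocks. Equip each block attached to $w$ with the nests given by (N) for the balls $B(w,2^j\tau)$, $1\le j\le2m$.

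*Number of nests.* By Lemma 7, $N\le36mQ/K$, and $N=0$ unless $9Q\ge K$. In the latter case $\delta^7Q\ge1$, so $q\ge\max(1,\delta^7Q/2)$ and

$$\theta N\le72m^2\delta^{-7}A_0/K=O(\delta U).$$

*Excess.* A regular point which is not critical has $e_x\le78\delta^2r_x^2$. Now let $x$ be critical. We always have $e_x\le78r_x^2$. By (4), the units $u$ and $u'$ lie in different bands with probability at most $\log_2(25/\delta)/m\le\sqrt\delta$. If they share a band of fewer than $K$ units, then $e_x=0$.

Condition on the bands, suppose that $u,u'$ share a band of at least $K$ units, and write $\rho=\rho(u)$. We have $\|x-w\|\le5r_x+3\rho$. If $\rho\le r_x/\sqrt\delta$, then (4) gives

$$\tau\le5r_x+3\rho\le40\,\delta^{-3/2}2^m\tau\le2^{2m}\tau .$$

One of the balls of the block then contains $x$ and has radius at most $2(5r_x+3\rho)$. So for every value of $\rho$,

$$e_x=O\big(\min(r_x^2,\ \delta r_x^2+\delta\rho^2)\big).$$

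If $\rho\le r_x$, this is $O(\delta r_x^2)$. If $\rho>r_x$, it is $O(\min(r_x^2,\sqrt\delta\,r_x\rho))$. Moreover $e_x=0$ unless $u,u'$ lie in different cells. By Lemma 4(ii), the conditional expectation of $e_x$ is then

$$O\Big(\frac{r_x^2}{K}+\sqrt{\log K}\,\frac{r_x}{\rho}\cdot\sqrt\delta\,r_x\rho\Big)=O(\varepsilon r_x^2).$$

In all cases $\mathbb E\,e_x=O(\varepsilon r_x^2)$, so some outcome satisfies the lemma. ∎

**Proof of Theorem 1.** The *imbalance* of a block is its number of nodes of $L^*$ minus its number of nodes of $L$. The imbalances lie in $[-4K,4K]$ and sum to zero. They can be ordered so that all partial sums stay in this interval, by always taking a term of sign opposite to the current sum.

Among any $8K+2$ partial sums, two coincide. Extracting the blocks between them and repeating, we split the blocks into groups of at most $8K+1$ blocks, each group having imbalance zero. Every group contains a node of $L$, so there are at most $k$ groups.

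Swapping the units of group $i$ and adding its nests is a legal move. Let $A_i$ be the resulting cost. Since the algorithm stopped,

$$\sum_i(A_i-A)\ge-A/8-\theta N.\tag{5}$$

Now fix a point $x$, and write $g^*_x=g_\alpha(x,l^*_x)$.

- The move inserting $l_x^*$ changes its cost by at most $g^*_x-\mathrm{cost}(x)$.
- Suppose that $x$ is regular and that $l_x$ is removed by a different move. Either Lemma 6(iii), applied to the one of $l_x,l_x^*$ of smaller scale, or a new nest, bounds its new cost by $\frac32(\mathrm{cost}(x)+g_x^*)+e_x$.
- No other move increases its cost.

Summing over all points,

$$\sum_i(A_i-A)\le-\tfrac12A+\tfrac52G_\alpha(L^*)+C_1\varepsilon W.\tag{6}$$

Choose $C_0=16C_1$. By (3), the last term is at most $(A+G_\alpha(L^*))/8$. Inequalities (5) and (6) give $A/4\le3G_\alpha(L^*)+\theta N=O(\alpha U)$.

The spheres of this state form a set $S$ with $G_\delta(S)\le A$. By Lemma 1, the output costs at most $2A=O(\varepsilon/\delta)\,\mathrm{OPT}$. ∎

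### A.3 The reduction and its justification

**Proof of Lemma 3.** Let $f=(c,s)$, and assume $\zeta\le10^{-5}$. A site, a ring or a wire is *touched* if $f$ covers one of the associated points. A covered point has $|\pi(x,f)|\le\zeta$ and $\|x-c\|\le\sqrt\zeta R$. For $R$ large, all touched sites are therefore within $R/100$ of $c$, and within $R/50$ of each other.

*Step 1: one wire.* Let $\omega(\tau)$ be the arc length parameterization of a touched wire of color $i$. Let $\beta$ be the norm of the projection of $c$ onto $\Pi_i$. The vector $\omega(\tau)$ is orthogonal to $\Pi_i$. Hence $\beta\le R$, and for a unit vector $w\in\Pi_i$,

$$\pi(\omega(\tau)+w,f)=h(\tau)-2\langle w,c\rangle,\qquad h(\tau)=\|\omega(\tau)-c\|^2+1-s^2.\tag{7}$$

At a touched site, $|h|\le2\beta+\zeta$.

Two points of a wire at distance at most $R/50$ are joined by an arc of length at most $R/25$. So the arc spanned by the touched sites stays within $R/2$ of $c$. On this arc $h$ is $C^1$, and since $\|\omega''\|\le1/R$, we have piecewise

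$$h''=2+2\langle\omega-c,\omega''\rangle\ge1 .$$

Three touched sites $\tau_1<\tau_2<\tau_3$ thus satisfy $(\tau_2-\tau_1)(\tau_3-\tau_2)\le4(2\beta+\zeta)$. Apply this to the first, a median and the last touched site. As the gaps are at least 1, the wire has at most $2+4\sqrt{2\beta+\zeta}$ touched rings.

Call the wire *aligned* if $\beta\le1/100$. An aligned wire has at most two touched rings, and $|h|\le0.03$ at their sites.

A wire which is not aligned has $O(\sqrt\beta)$ touched rings. On each of them, (7) confines the cosine of the angle between $w$ and the projection of $c$ to an interval of length $\zeta/\beta$. The covered points lie on two arcs of length $O(\sqrt{\zeta/\beta})$, and have mass at most $O(\sqrt{\zeta/\beta})+2/R$. The covered mass on the wire is therefore $O(\sqrt\zeta+R^{-1/2})$. This is at most $1/28$ when $\zeta$ and $\delta$ are small enough.

In particular, a sphere touching at most one wire is of type (a). From now on, $f$ touches at least two wires.

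*Step 2: localization.* The $\mathbb R^V$ components of two wires without a common vertex are orthogonal and have norm at least $R$. Such wires cannot both be touched. Two wires with a common vertex have different colors, so their $\mathbb R^3$ components are orthogonal. It follows that every touched site lies on a segment, within $R/50$ of its vertex. This vertex $v$ is the same for all touched sites, since vertices are $2R$ apart.

All covered points thus have the form $a_v+y$ with $y\in\mathbb R^3$. On this flat, the power equals $\|y-c^0\|^2$ plus a constant, where $c^0=(c_1,c_2,c_3)$ is the $\mathbb R^3$ component of $c$.

*Step 3: an aligned wire has at most one touched ring.* Suppose that the wire of color 1 is aligned and is touched at distances $\tau_1<\tau_2$ from $a_v$. Along its axis, $h(\tau)$ equals $(\tau-c_1)^2$ plus a constant. From $|h(\tau_2)-h(\tau_1)|\le0.06$ and $\tau_2-\tau_1\ge1$, we get $c_1>\tau_1$. So this quadratic is at least $-0.03$ on $(-\infty,\tau_1]$.

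A point $y=(y_1,y')$ of a ring on another segment at $v$, with $y'\in\Pi_1$, has $y_1\le1$ and $\|y'\|\ge4$. Its power is

$$h(y_1)-1+\|y'\|^2-2\langle y',c^0\rangle\ge-1.03+16-0.08>\zeta .$$

No other wire is touched, a contradiction.

*Step 4: conclusion.* If at most one touched wire is aligned, $f$ is of type (c).

If two are aligned, then $\|c^0\|\le\sqrt2/100$. The norms $\|y\|$ of any two covered points then differ by less than $0.1$. A ring at distance $\tau$ has $\|y\|=\sqrt{\tau^2+1}$, and these values differ by more than $0.9$ for distinct integers $\tau\ge4$. So all touched sites are at the same distance from $a_v$. The only distance common to two colors is 4, and $f$ is of type (b). ∎

**Proof of Proposition 1.** Let $X$ be a vertex cover of size at most $z$. For $v\in X$, the sphere $(a_v,\sqrt{17})$ contains the first rings at $v$. On each wire, set aside one first ring at a vertex of $X$, and match the other $2j_e$ rings consecutively.

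The rings of two consecutive sites $y,y'$ lie on the sphere of center $(y+y')/2$ and squared radius $1+\|y-y'\|^2/4\le5$. We have used at most $k$ spheres, and every point has $g_\delta\le34\delta$.

Conversely, let $S$ be any set of at most $k$ spheres, and assign to each sphere one type from Lemma 3. Let $X$ be the set of vertices having a sphere of type (b). We convert the other spheres into tokens, placed on the wires.

- A sphere of type (a) gives one token to its wire, if it has one.
- If a vertex has at most 7 spheres of type (c), each gives one token to its main wire. On each wire at this vertex, they cover a mass of at most twice the tokens given to it, plus $7/28=1/4$.
- If a vertex has $\nu\ge8$ spheres of type (c), covering a total mass $m_e$ on wire $e$, they give $\lceil m_e/2\rceil$ tokens to $e$. This uses at most $\frac{15}{28}\nu+3\le\nu$ tokens.

Let $k_e$ be the number of tokens on $e$, so that $|X|+\sum_ek_e\le k$. The uncovered mass $u_e$ of the wire satisfies

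$$u_e\ge2j_e+1-2k_e-|e\cap X|-\tfrac12 .$$

Put $\phi_e=j_e-k_e+1$ if $e\cap X=\emptyset$, and $\phi_e=j_e-k_e$ otherwise. In both cases $u_e\ge2\phi_e-\frac32$. As $\phi_e$ is an integer and $u_e\ge0$, this implies $\phi_e\le2u_e$.

Adding to $X$ one endpoint of each edge that it misses gives a vertex cover. Hence

$$\mathrm{vc}(H)\le|X|+\sum_e(\phi_e-j_e+k_e)\le z+2\sum_eu_e .$$

If $\mathrm{vc}(H)\ge z+\gamma|E|$, then at least $\gamma R|E|/2\ge\gamma n/(12R)$ points are uncovered. Each of them costs more than $\zeta$. ∎

**Proof of Theorem 2.** Move each data point by at most $\delta$ to a rational point of polynomial size. If $\|x-x'\|\le\delta$, then

$$|\pi(x',f)-\pi(x,f)|\le2\delta\|x-c\|+\delta^2\le\delta\|x-c\|^2+2\delta,$$

and $\|x'-f\|^2\le2\|x-f\|^2+2\delta^2$. Therefore $g_\delta(x',f)\le2g_\delta(x,f)+2\delta$, and the same holds with $x$ and $x'$ exchanged.

By Proposition 1 and Lemma 1, the rounded instance has $\mathrm{OPT}=O(\delta n)$ if $\mathrm{vc}(H)\le z$. For $\delta$ small enough, it has $\mathrm{OPT}=\Omega(\sqrt\delta\,n)$ if $\mathrm{vc}(H)\ge z+\gamma|E|$. The instance is built in polynomial time. For a small enough absolute constant $c$, an algorithm of ratio $c/\sqrt\delta$ distinguishes the two cases. ∎
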